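# A FINE TOPOLOGICAL CRITERION FOR TESTING THE MEAN AND VARIANCE OF LINEAR AND GAUSSIAN TIME SERIES

Claude

*Autonomous unpublished manuscript*

Consider a stationary sequence with unknown autocorrelations, either ergodic Gaussian or linear with i.i.d. innovations having a finite moment of some order above two. Two Borel hypotheses on its mean and variance can be tested with almost surely finitely many errors iff they lie in disjoint $F_\sigma$-sets that are open in the fine topology of the heat equation. For Borel hypotheses on the mean alone, consistency in probability is characterized by $F_\sigma$-separation and Lebesgue density. Both results hold for vector sequences with isotropic covariance.

*AMS subject classifications.* Primary 62M07; secondary 60G10, 60J45.

*Keywords and phrases.* Discernibility, linear processes, fine topology, thin sets, Brownian motion.

## 1. Introduction

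You watch a real time series $X_1,X_2,\dots$, knowing only that it is a constant plus white noise passed through an unknown linear filter. After each observation you choose between two hypotheses on its mean and variance. You would like to be wrong only finitely often, with probability 1. For which hypotheses can this be arranged?

Suppose, for instance, that the mean lies either in $\mathbb Q$ or in $\mathbb Q+\sqrt2$. We shall see that you can succeed if the variance is known and cannot if it is unknown. Even in the second case, you can make the probability of error tend to zero.

For independent observations, Dembo and Peres [6], continuing work of Cover [5], showed that under a moment assumption the answer is separation by $F_\sigma$-sets. They pointed out that their method carries over to dependent data when estimates converge at a universal rate, and they mentioned Gaussian processes as an instance. An unknown filter destroys every such rate. This paper finds the criterion which applies in its absence.

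The speed at which the estimates converge is arbitrary, but their *route* is not. In a sample of size $n$, the part of the noise with frequencies well below $1/n$ looks like a constant. If that part has variance $s$, a series with mean $m$ and variance $v$ imitates one with mean $m+B_s$ and variance $v-s$, where $B$ is a Brownian motion. As $n$ grows, $s$ decreases to zero. We prove that, apart from $F_\sigma$-separation, all that matters is whether this Brownian graph keeps meeting the wrong hypothesis. Testability thus becomes a question of potential theory.

Section 2 contains the results and their relation to earlier work. Section 3 gives two lemmas on thin sets. In Section 4 we show that the sample moments follow the Brownian graph, even for non-Gaussian innovations. The theorems are proved in Section 5, and Section 6 collects some extensions.

## 2. Statement of results

Fix $d\ge1$. The observations are $X_t=m+Y_t$, where $m\in\mathbb R^d$ and the *noise* $(Y_t)$ is of one of the following two kinds.

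- **(L)** $Y_t=\sum_{k\in\mathbb Z}\psi_{t-k}\xi_k$, where the $\psi_k$ are real and $0<\sum\psi_k^2<\infty$. The $\xi_k$ are i.i.d. in $\mathbb R^d$, with mean zero, identity covariance matrix and a finite moment of some order greater than 2.
- **(G)** The $d$ coordinates of $(Y_t)$ are independent copies of a nonzero, centered, stationary ergodic Gaussian sequence.

Nothing else about the noise is known. Let $v$ be the common variance of the coordinates of $Y_t$, and put $\theta=(m,v)\in\Theta=\mathbb R^d\times(0,\infty)$. For $A\subset\Theta$, let $H(A)$ be the family of all laws of $(X_t)$ with $\theta\in A$.

DEFINITION. Two families $H_0,H_1$ are *discernible* if there are Borel maps $f_n:(\mathbb R^d)^n\to\{0,1\}$ such that $f_n(X_1,\dots,X_n)\to i$ almost surely (a.s.) under every law in $H_i$, for $i=0,1$. They are *discernible in probability* if the same holds with convergence in probability.

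Let $B$ be a standard Brownian motion in $\mathbb R^d$. For $\theta=(m,v)$ put
$$\Gamma_\theta(s)=(m+B_s,\;v-s),\qquad 0\le s<v .$$

DEFINITION. A Borel set $A\subset\Theta$ is *thin at* $\theta$ if a.s. $\Gamma_\theta(s)\notin A$ for all sufficiently small $s>0$. A Borel set is *finely open* if its complement is thin at each point of the set.

These are the notions of thinness and fine openness associated with the heat equation; see [7].

THEOREM 1. *For Borel sets $A_0,A_1\subset\Theta$ the following are equivalent.*

- *(a) $H(A_0)$ and $H(A_1)$ are discernible.*
- *(b) $A_0$ and $A_1$ lie in disjoint $F_\sigma$-sets, and each is thin at every point of the other.*
- *(c) $A_0$ and $A_1$ lie in disjoint finely open $F_\sigma$-sets.*

REMARK. The proof that (a) implies (b) uses only Gaussian noises with a spectral density. The criterion is therefore the same for every subclass of our noises which contains these, in particular for (L) alone and for (G) alone.

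Condition (b) immediately gives the following special cases. A Borel set $M\subset\mathbb R^d$ is *classically thin* at $m$ if a.s. $m+B_s\notin M$ for all small $s>0$.

COROLLARY 1. *Let $M_0,M_1\subset\mathbb R^d$ be Borel sets.*

- *(i) (Unknown variance.) The families $H(M_i\times(0,\infty))$ are discernible iff $M_0$ and $M_1$ lie in disjoint $F_\sigma$-sets and each is classically thin at every point of the other. For $d=1$, this means that they lie in disjoint open sets.*
- *(ii) (Known variance.) The families $H(M_i\times\{1\})$ are discernible iff $M_0$ and $M_1$ lie in disjoint $F_\sigma$-sets.*

Thus the two separation conditions of [6, Theorem 1], by open sets and by $F_\sigma$-sets, both occur as cases of one criterion. Weakening the mode of convergence produces yet another condition.

THEOREM 2. *Let $M_0,M_1\subset\mathbb R^d$ be Borel sets. The families $H(M_i\times(0,\infty))$ are discernible in probability iff $M_0$ and $M_1$ lie in disjoint $F_\sigma$-sets and each has Lebesgue density zero at every point of the other.*

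EXAMPLES. The facts about Brownian motion used here can be found in [10].

- (i) Let the variance be unknown, $M_0=\mathbb Q^d$ and $M_1=(\mathbb Q+\sqrt2)^d$. These hypotheses are discernible iff $d\ge2$. They are discernible in probability for every $d$.
- (ii) Let $d=1$ and $m=0$. Then $v\le1$ is discernible from $v>1$. However, $v<1$ is not discernible from $v\ge1$, because $B$ has zeros at arbitrarily small positive times.
- (iii) Let $A_0=\{(0,1)\}$ and, for $c>0$,
$$A_1=\{(m,1-s):\ 0<s<\tfrac13,\ |m|^2\ge c\,s\log\log(1/s)\}.$$
By Kolmogorov's integral test, these hypotheses are discernible iff $c>2$.
- (iv) Let $d=3$ and let the variance be unknown. Test $m=0$ against the thorn $\{(x,y,z):0<x<1,\ y^2+z^2\le w(x)^2\}$. By Wiener's test, the hypotheses are discernible for $w(x)=e^{-1/x}$, but not for $w(x)=x^a$ with any $a\ge1$. In the latter case they are discernible in probability iff $a>1$.

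For independent observations, the theory of [6] has been developed further in [8] and [3]. For ergodic processes, Nobel [13] gave sufficient conditions for discernibility and extended the independent theory to countable unions of uniformly ergodic families. Ryabko [15] characterized, for finite alphabets, the hypotheses which can be tested against their complement at a prescribed level; see also [16, Chapter 5]. These results do not decide the problems above, and we know of no earlier testing criterion that involves thinness.

The two modes of discernibility coincide for independent observations [13]. Yao [18] constructed families of binary ergodic processes for which they differ. Corollary 1(i) and Theorem 2 show that they already differ for the mean of a Gaussian sequence, and they determine the difference exactly.

It is well known that spectral mass near zero harms inference on a mean; see [14] for its effect on the finite-sample size of tests. The approximation of dyadic sample means by the random spectral measure of a shrinking arc is due to Gaposhkin [9]. Our tests choose the first surviving member of a list of closed sets, as in [6, Lemma 3].

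## 3. Thin sets

Topological terms refer to $\Theta$, and the last coordinate of a point is its *level*. Let $h_A(\theta)$ be the probability that $\Gamma_\theta$ meets the Borel set $A$.

We use two consequences of Choquet's capacitability theorem [2, Chapter I, Sections 10 and 11]. First, $h_A(\theta)$ is the supremum of $h_F(\theta)$ over compact $F\subset A$. Second, if $A$ has compact closure not containing $\theta$, then $h_A(\theta)$ is the infimum of $h_G(\theta)$ over open $G\supset A$. The first fact and Blumenthal's zero–one law give:

**(T)** If $A$ is not thin at $(m,v)$ and $0<a<v$, there are compact sets $F\subset A\cap(\mathbb R^d\times(v-a,v))$ with $h_F(m,v)$ arbitrarily close to 1.

Also, $h_A$ is continuous outside the closure of $A$. Indeed, for small $a$, paths started near such a point $(m,v)$ are unlikely to meet $A$ before reaching level $v-a$. The law of their position at that level depends continuously, in total variation, on the starting point.

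The next lemma is a form of the Lusin–Menchoff property [11]. We include a proof.

LEMMA 3. *(i) Let $F\subset\Theta$ be compact and let $A$ be a Borel set disjoint from $F$. There is a closed $K\supset F$, disjoint from $A$, such that $\Theta\setminus K$ is thin at every point of $F$ at which $A$ is thin.*

*(ii) The same holds in $\mathbb R^d$, with "thin" replaced by "of density zero."*

PROOF. We may assume $F\neq\emptyset$.

(i) Cover $\Theta\setminus F$ by open balls $D_1,D_2,\dots$, with compact closures in $\Theta\setminus F$, such that $\operatorname{diam}D_i\le\operatorname{dist}(D_i,F)$. Fix $i$. For each $\theta\in F$ there is an open $G$ with $A\cap D_i\subset G\subset D_i$ and
$$h_G(\theta)-h_{A\cap D_i}(\theta)<2^{-i}.$$
By continuity, this inequality persists near $\theta$. Intersecting finitely many such sets gives one open set $G_i$ for which it holds throughout $F$. Put $K=\Theta\setminus\bigcup_iG_i$.

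Let $\theta\in F$. By the Borel–Cantelli lemma, a.s. for all large $i$ the path $\Gamma_\theta$ meets $A\cap D_i$ if it meets $G_i$. Suppose that $\Gamma_\theta(s_l)\in G_{i_l}$ with $s_l\to0$. The balls $D_{i_l}$ then shrink to $\theta$, and $i_l\to\infty$. So the path meets $A$ at points tending to $\theta$, and hence at positive times tending to zero. If $A$ is thin at $\theta$, this has probability zero.

(ii) The measure $\operatorname{dist}(x,F)^{-d-1}dx$ is locally finite on $\mathbb R^d\setminus F$. Choose an open $G$ with $A\subset G\subset\mathbb R^d\setminus F$ such that this measure gives $G\setminus A$ mass at most 1. Within distance $r$ of any point of $F$, the set $G\setminus A$ has volume at most $r^{d+1}$. Take $K=\mathbb R^d\setminus G$. □

For closed $K\subset\Theta$, let $K^\circ$ be the set of points of $K$ at which $\Theta\setminus K$ is thin.

LEMMA 4. *$K^\circ$ is a finely open $F_\sigma$-set.*

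PROOF. By the zero–one law, $K^\circ$ is the union over $n$ of the sets
$$\{\theta=(m,v):\ v\ge2/n,\ P(\Gamma_\theta[0,1/n]\subset K)\ge\tfrac12\}.$$
These are closed by Fatou's lemma.

Let $\theta\in K^\circ$, and choose $a>0$ with $P(\Gamma_\theta[0,a]\subset K)>\frac12$. Suppose $\Theta\setminus K^\circ$ were not thin at $\theta$. By (T), with probability greater than $\frac12$ the path would meet a certain compact subset of $\Theta\setminus K^\circ$ before time $a$. On that event, the strong Markov property shows that it would a.s. leave $K$ before time $a$. This contradicts the choice of $a$. □

## 4. The route of the sample moments

For $R\ge1$ put $p=2+1/R$. A noise has *size at most* $R$ if $v\le R$ and, in case (L), $E|\xi_0|^p\le R$. Every noise has size at most $R$ for all large $R$. In this section the noise has size at most $R$, and $C$ denotes constants depending only on $R$ and $d$. A subscript 1 on a vector indicates its first coordinate.

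Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $|\lambda|$ for the distance to 0, and $I(\lambda,r)$ for the open arc with center $\lambda$ and radius $r$. The spectral measure $\sigma$ is defined by $EY_{t,1}Y_{0,1}=\int e^{it\lambda}d\sigma$. It is symmetric, has mass $v$ and has no atoms. In case (G), the absence of atoms is equivalent to ergodicity [12].

We use the spectral representation in the following form. There is a linear isometry $f\mapsto(c_k(f))$ from complex $L^2(\sigma)$ into $\ell^2$ such that
$$Z(f)=\sum_kc_k(f)\xi_k\qquad\text{satisfies}\qquad Z(e^{it\cdot})=Y_t .$$
In case (G), take the coefficients in an orthonormal basis obtained from the exponentials by the Gram–Schmidt process. The $\xi_k$ are then independent standard normal vectors. In case (L), put $\psi(\lambda)=\sum\psi_ke^{-ik\lambda}$, so that $d\sigma=|\psi|^2d\lambda/2\pi$, and take $c_k(f)=\int f\psi e^{-ik\lambda}d\lambda/2\pi$. In this case the Cauchy–Schwarz inequality gives
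$$\sup_k|c_k(f)|^2\le R\int|f|^2\,\frac{d\lambda}{2\pi}.\tag{1}$$

Write $Z(S)=Z(1_S)$, which is real when $S=-S$. Let $Z^*$ be the corresponding object for the Gaussian noise with the same $\sigma$. We have
$$EZ_1(f)\overline{Z_1(g)}=\int f\bar g\,d\sigma,\qquad EZ_1(f)Z_1(g)=\int f(\lambda)g(-\lambda)\,d\sigma .$$
Consequently, for decreasing symmetric sets $S_j$, the sequence $Z^*(S_j)$ has the law of $B_{\sigma(S_j)}$. For decreasing sets with $S_j\cap(-S_j)=\emptyset$, the sequence $Z_1^*(S_j)$ has the law of $W_{\sigma(S_j)}$, where $W$ is a *planar* Brownian motion with $E|W_s|^2=s$.

Our first lemma transfers such information to non-Gaussian noise.

LEMMA 5. *Let $S_j\subset\mathbb T$ be Borel sets of Lebesgue measure at most $12\cdot2^{-j}$, and let $V_j\subset\mathbb C^d$ be closed. Then*
$$P\big(\operatorname{dist}(Z(S_j),V_j)\le1/j\ \text{ for all }j\ge j_0\big)\ \ge\ P\big(Z^*(S_j)\in V_j\ \text{ for all }j\ge j_0\big)-\chi(j_0),$$
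*where $\chi$ depends only on $R$ and $d$, and $\chi(j_0)\to0$ as $j_0\to\infty$.*

PROOF. Only case (L) needs proof, and we use Lindeberg's method. Realize $Z^*$ by replacing the $\xi_k$ with independent standard normal vectors $\xi_k^*$. Let $N_j$ be further independent standard normal vectors in $\mathbb C^d=\mathbb R^{2d}$. The probability that $|j^{-2}N_j|\le1/(2j)$ for all $j\ge j_0$ tends to 1. So it suffices to bound the total variation distance between the laws of
$$(Z(S_j)+j^{-2}N_j)_{j\ge j_0}\qquad\text{and}\qquad(Z^*(S_j)+j^{-2}N_j)_{j\ge j_0}.$$
We may restrict $j$ to a finite range, provided the bound does not depend on its upper end.

For a Borel set $V$, let $\varphi(z)=P((z_j+j^{-2}N_j)_j\in V)$. Put $w_k=\sum_jj^2|c_k(1_{S_j})|$. Differentiating the Gaussian density shows that, uniformly in $z$, the function
$$y\mapsto\varphi\big(z+(c_k(1_{S_j})y)_j\big),\qquad y\in\mathbb R^d,$$
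has second and third derivatives bounded by $Cw_k^2$ and $Cw_k^3$. Since $2<p\le3$, it differs from its second-order Taylor polynomial at 0 by at most $C(w_k|y|)^p$.

The first two moments of $\xi_k$ and $\xi_k^*$ agree. Replacing one by the other therefore changes the expectation of $\varphi$ by at most $Cw_k^p$. When the replacements are made successively, the argument of $\varphi$ converges in $L^2$ to $(Z^*(S_j))_j$. Hence the total variation distance is at most $C\sum_kw_k^p$. Finally, by (1) and the inequality $\|c\|_p\le\|c\|_\infty^{1-2/p}\|c\|_2^{2/p}$,
$$\Big(\sum_kw_k^p\Big)^{1/p}\le C\sum_{j\ge j_0}j^2\,2^{-j(1/2-1/p)},$$
which tends to zero as $j_0\to\infty$. □

We call the integers $j\ge2$ *scales*. With $n=2^j$ and $r_j=2^{-j}$, define the statistics
$$\hat m_j=\frac1n\sum_{t=1}^nX_t,\qquad\hat v_j=\frac1n\sum_{t=1}^n(X_{t,1}-\hat m_{j,1})^2,\qquad\hat\theta_j=(\hat m_j,\hat v_j),$$
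$$\Phi_j(\lambda)=\frac1n\sum_{t=1}^n(X_t-\hat m_j)e^{-it\lambda},\qquad\Pi_j=\max_\lambda|\Phi_j(\lambda)| .$$
Thus $\Pi_j$ is the strength of the most prominent periodicity in the sample. We have
$$\hat\theta_j\to\theta\quad\text{and}\quad\Pi_j\to0\qquad\text{a.s.}\tag{2}$$
The first assertion is the ergodic theorem. For the second, van der Corput's inequality and the ergodic theorem give, for every $N$,
$$\limsup_j\Pi_j^2\le\frac dN\sum_{|t|<N}\Big|\int e^{it\lambda}d\sigma\Big| .$$
Since $\sigma$ has no atoms, the right side tends to zero by Wiener's lemma.

We compare $\hat\theta_j$ with an unobservable sequence. Put
$$I_j=I(0,3r_j),\qquad I_j'=I(\pi,3r_j),\qquad E_j=I_j\cup I_j',\qquad s_j=\sigma(E_j),$$
$$\theta_j=(m+Z(E_j),\;v-s_j).$$
Then $s_j\downarrow0$. For Gaussian noise, $(\theta_j)$ has the law of $(m+B_{s_j},v-s_j)$. Apply Lemma 5 with $S_j=E_j$ and $V_j=\{z\in\mathbb R^d:(m+z,v-s_j)\in K\}$. It follows that, for every closed $K\subset\Theta$,
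$$\theta\in K^\circ\quad\Longrightarrow\quad\text{a.s. }\operatorname{dist}(\theta_j,K)\le1/j\ \text{ for all large }j.\tag{3}$$

To treat $\hat v_j$ we need quadratic forms. The map $f(\lambda)\overline{g(\lambda')}\mapsto(c_k(f)\overline{c_l(g)})_{k,l}$ extends to a linear isometry $\kappa\mapsto(c_{kl}(\kappa))$ on $L^2(\sigma\times\sigma)$. In case (L), put
$$Q(\kappa)=\sum_{k\ne l}c_{kl}(\kappa)\,\xi_{k,1}\xi_{l,1}.$$
In case (G), add $\sum_kc_{kk}(\kappa)(\xi_{k,1}^2-1)$ to this sum.

Burkholder's inequality [4] gives $\|\sum\zeta_k\|_p^2\le C\sum\|\zeta_k\|_p^2$ for martingale differences $\zeta_k$. Apply it twice to each of the sums over $k>l$ and $k<l$, and once to the Gaussian diagonal. This yields
$$\|Q(\kappa)\|_p\le C\|\kappa\|_{L^2(\sigma\times\sigma)}.\tag{4}$$
Moreover,
$$|Z_1(f)|^2=\int|f|^2d\sigma+Q(f\otimes\bar f)+\Delta(f),\tag{5}$$
where $\Delta(f)=0$ in case (G) and $\Delta(f)=\sum_k|c_k(f)|^2(\xi_{k,1}^2-1)$ in case (L). Define
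$$T_j=\{(\lambda,\lambda'):|\lambda-\lambda'|<r_j\},\qquad T_j'=T_j\cap\big((I_j\times I_j)\cup(I_j'\times I_j')\big),\qquad\kappa_j=1_{T_j\setminus T_j'} .$$

Write $\zeta_j\approx\zeta_j'$ if $\sum_jE\min(1,|\zeta_j-\zeta_j'|^2)\le C$. A bounded number of such relations may be added.

LEMMA 6. *We have*
$$\hat m_j\approx m+Z(I_j),\qquad\Phi_j(\pi)\approx Z(I_j'),\qquad\hat v_j\approx v-s_j+Z_1(I_j')^2+Q(\kappa_j).$$
*For each $\lambda$, we also have $\Phi_j(\lambda)\approx Z(I(\lambda,r_j))$ along the scales with $r_j\le|\lambda|$, with a constant independent of $\lambda$.*

PROOF. Let $D_j(\lambda)=n^{-1}\sum_{t=1}^ne^{it\lambda}$, where $n=2^j$. Since $|D_j(\lambda)-1|\le n|\lambda|$ and $|D_j(\lambda)|\le\pi/(n|\lambda|)$,
$$\sum_j\big|D_j(\lambda)-1_{\{|\lambda|<\alpha r_j\}}\big|\le C\qquad(\lambda\in\mathbb T,\ \alpha=1,3).\tag{6}$$
The same bound holds for the sum of the squares. Now
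$$\hat m_j=m+Z(D_j),\qquad\Phi_j(\lambda)=Z(D_j(\cdot-\lambda))-D_j(-\lambda)Z(D_j).$$
Together with $E|Z(f)|^2=d\int|f|^2d\sigma$, this proves the assertions about $\hat m_j$ and $\Phi_j$.

Next consider $\Delta(D_j)$, $\Delta(1_{I_j'})$ and $n^{-1}\sum_{t=1}^n\Delta(e^{it\cdot})$ in case (L). Each has the form $\sum_kw_k(\xi_{k,1}^2-1)$, with $0\le w_k\le C/n$ and $\sum w_k\le R$. For the first two this follows from (1); for the third, $w_k=n^{-1}\sum_{t=1}^n\psi_{t-k}^2$.

For independent centered variables and $1\le q\le2$, one has $E|\sum\zeta_k|^q\le2\sum E|\zeta_k|^q$ [17]. So the absolute moment of order $p/2$ of each of these three expressions is at most $Cn^{1-p/2}$, and each is $\approx0$. From (4), (5) and (6) we now obtain
$$\frac1n\sum_{t=1}^nY_{t,1}^2\approx v+Q\big(D_j(\lambda-\lambda')\big)\approx v+Q(1_{T_j}),$$
$$Z_1(D_j)^2\approx\sigma(I_j)+Q(1_{I_j\times I_j}),\qquad Z_1(I_j')^2\approx\sigma(I_j')+Q(1_{I_j'\times I_j'}).$$

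Since $\hat v_j=n^{-1}\sum Y_{t,1}^2-Z_1(D_j)^2$, it remains to replace $1_{I_j\times I_j}+1_{I_j'\times I_j'}$ by $1_{T_j'}$. These differ only where $r_j\le|\lambda-\lambda'|<6r_j$. For a given pair $(\lambda,\lambda')$ this happens at no more than three scales, so (4) permits the replacement. □

The following proposition is our substitute for a rate of convergence. It bounds the *number* of misleading scales, though not their location.

PROPOSITION 7. *For $0<\varepsilon<1$ and $R\ge1$ there are $\eta>0$ and $L<\infty$ with the following property. For every $m$ and every noise of size at most $R$, with probability at least $1-\varepsilon$ there are at most $L$ scales $j$ such that*
$$\Pi_j<\eta\qquad\text{and}\qquad|\hat\theta_j-\theta_j|>\varepsilon .$$

PROOF. Given $0<\delta\le1$, call $j$ *diffuse* if $\sigma(I(\lambda,r_j))<\delta$ for all $\lambda\notin E_j$.

*Step 1: $Q(\kappa_j)$ is small at all diffuse scales.* The distance between $I_j$ and $I_j'$ exceeds $r_j$. Hence each pair in $T_j\setminus T_j'$ has a member outside $E_j$, and $\|\kappa_j\|^2\le2R\delta$ for diffuse $j$.

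The sets $T_j$ and $T_j'$ decrease with $j$. So $\omega_j=(\sigma\times\sigma)(T_j)+(\sigma\times\sigma)(T_j')$ is a nonincreasing sequence in $[0,2R^2]$, and (4) gives
$$E|Q(\kappa_i)-Q(\kappa_j)|^p\le C(\omega_i-\omega_j)^{p/2},\qquad i\le j.$$
Since $p/2>1$, the maximal inequality [1, Theorem 10.2] turns this into
$$P\Big(\max_{i\le l\le j}|Q(\kappa_l)-Q(\kappa_i)|>x\Big)\le Cx^{-p}(\omega_i-\omega_j)^{p/2}.$$

Group the diffuse scales according to the integer part of $\omega_j/\delta$. There are at most $C/\delta$ groups. In each group, apply (4) to the first scale and the maximal inequality to the rest. This gives
$$P\big(|Q(\kappa_j)|>\varepsilon/4\text{ for some diffuse }j\big)\le C\varepsilon^{-p}\delta^{p/2-1}.$$
Fix $\delta$ so that the right side is at most $\varepsilon/4$.

*Step 2: the other scales carry a periodicity.* If $v<\delta$, all scales are diffuse; put $\Lambda=\emptyset$. Otherwise, let $\rho(\lambda)$ be the least $r$ with $\sigma(I(\lambda,r))\ge\delta$. This is a positive continuous function. Select arcs $I(\lambda,\rho(\lambda))$ successively, each of least radius among those disjoint from the earlier ones. The process ends with a set $\Lambda$ of at most $R/\delta$ centers. For $\lambda\in\Lambda$, let
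$$J_\lambda=\{j:\ \rho(\lambda)\le r_j\le\operatorname{dist}(\lambda,\{0,\pi\})\}.$$

Every nondiffuse $j$ belongs to some $J_\lambda$. Indeed, take $\lambda'\notin E_j$ with $\rho(\lambda')\le r_j$. Let $\lambda$ be the center of the first selected arc which meets $I(\lambda',\rho(\lambda'))$. Then $\rho(\lambda)\le\rho(\lambda')$ and $|\lambda-\lambda'|<2r_j$, so $j\in J_\lambda$.

The arcs $I(\lambda,r_j)$, $j\in J_\lambda$, are nested, are disjoint from their reflections, and have mass in $[\delta,R]$. Apply Lemma 5 to the arcs $S_j=I(\lambda,r_j)$, with $V_j=\{|z|\ge3\eta\}$ for $j\in J_\lambda$ and $V_j=\mathbb C^d$ otherwise. If $j_0\ge1/\eta$, we find that
$$|Z(I(\lambda,r_j))|\ge2\eta\qquad\text{for all }\lambda\in\Lambda\text{ and all }j\in J_\lambda\text{ with }j\ge j_0,\tag{7}$$
except on an event of probability at most
$$\frac R\delta\Big[P\Big(\min_{\delta\le s\le R}|W_s|<3\eta\Big)+\chi(j_0)\Big].$$
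Planar Brownian motion does not return to the origin. We can therefore fix $\eta\le\varepsilon/16$, and then $j_0\geq 1/\eta$, so that this bound is at most $\varepsilon/4$.

*Step 3: conclusion.* Consider the first three relations of Lemma 6, together with the last one for each $\lambda\in\Lambda$. Call $j$ *exceptional* if $j<j_0$ or if one of these relations has an error greater than $\eta$ at $j$. The expected number of exceptional scales is at most $j_0+C(3+R/\delta)/\eta^2$. Choose $L$ so that their number exceeds $L$ with probability at most $\varepsilon/4$.

Discard the three events of probability at most $\varepsilon/4$. Let $j$ be a nonexceptional scale with $\Pi_j<\eta$. If $j$ were in some $J_\lambda$, then (7) would give $|\Phi_j(\lambda)|\ge\eta$. So $j$ is diffuse. Also $|Z(I_j')|\le|\Phi_j(\pi)|+\eta\le2\eta$. Hence
$$|\hat m_j-m-Z(E_j)|\le3\eta,\qquad|\hat v_j-(v-s_j)|\le\eta+4\eta^2+\varepsilon/4,$$
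and therefore $|\hat\theta_j-\theta_j|\le\varepsilon$. □

REMARK. Step 2 cannot be used at frequency $\pi$. The amplitude there is a real Brownian motion, which can vanish while spectral mass remains. This is why $I_j'$ is included in $E_j$: when that amplitude vanishes, the estimate is again close to the graph of a single Brownian motion.

## 5. Discernibility: Proofs

PROOF OF THEOREM 1. Clearly (c) implies (b).

Assume (b). For $i=0,1$, cover $A_i$ by countably many compact sets disjoint from $A_{1-i}$, and apply Lemma 3(i) to each. We obtain closed sets $K_{i,1},K_{i,2},\dots$ such that
$$K_{i,l}\cap A_{1-i}=\emptyset,\qquad A_i\subset\bigcup_lK_{i,l}^\circ .\tag{8}$$

**(b) implies (c).** The sets
$$U_i=\bigcup_l\Big(K_{i,l}^\circ\setminus\bigcup_{k\le l}K_{1-i,k}\Big),\qquad i=0,1,$$
are disjoint, and $A_i\subset U_i$. By Lemma 4 they are finely open $F_\sigma$-sets.

**(b) implies (a).** Let $\eta_k$ and $L_k$ be given by Proposition 7 for $\varepsilon=2^{-k}$ and $R=k$. For a closed set $K$, call a scale $j$ *$(K,k)$-bad* if
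$$\Pi_j<\eta_k\qquad\text{and}\qquad\operatorname{dist}(\hat\theta_j,K)>2^{1-k}.$$

List all pairs $(K_{i,l},N)$, $N\ge1$, in one sequence, and give such a pair the label $i$. The pair $(K,N)$ *survives at time $n$* if, for every $k\ge N$, at most $L_k+2^k$ of the scales with $2^j\le n$ are $(K,k)$-bad. Let $f_n$ be the label of the first surviving pair, or 0 if there is none. This is a Borel function of $X_1,\dots,X_n$.

Suppose $\theta\in A_i$. If $(K,N)$ has label $1-i$, then $\operatorname{dist}(\theta,K)>0$. By (2), for large $k$ all but finitely many scales are $(K,k)$-bad. So this pair a.s. ceases to survive.

On the other hand, by (8) there is a set $K$ with label $i$ such that $\theta\in K^\circ$. By Proposition 7 and the Borel–Cantelli lemma, a.s. for all large $k$ at most $L_k$ scales satisfy both $\Pi_j<\eta_k$ and $|\hat\theta_j-\theta_j|>2^{-k}$. By (3), a.s. for all large $k$ at most $2^k$ scales satisfy $\operatorname{dist}(\theta_j,K)>2^{-k}$. Every $(K,k)$-bad scale is of one of these two types. Hence a.s. some pair $(K,N)$ survives forever. Only finitely many pairs precede it, so $f_n\to i$.

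**(a) implies (b).** Let $(f_n)$ discern the two families. For independent $N(m,vI)$ observations, $E_\theta f_n$ is continuous in $\theta$. As in [6], the sets
$$\bigcup_N\bigcap_{n\ge N}\{\theta:E_\theta f_n\le\tfrac13\}\qquad\text{and}\qquad\bigcup_N\bigcap_{n\ge N}\{\theta:E_\theta f_n\ge\tfrac23\}$$
are disjoint $F_\sigma$-sets containing $A_0$ and $A_1$. By symmetry, it remains to show that $A_1$ is thin at every point of $A_0$.

Let $\mathcal S$ be the set of nonzero, finite, symmetric, absolutely continuous measures on $\mathbb T$. Let $\mathcal S^+$ consist of the measures $\sigma+a\delta_0$ with $\sigma\in\mathcal S$ and $a\ge0$. For $\sigma\in\mathcal S^+$, let $P_{x,\sigma}$ be the stationary Gaussian law with mean $x$ whose coordinates are independent and have spectral measure $\sigma$.

The covariance matrices of these laws are nonsingular. So the law of $(X_1,\dots,X_n)$ depends continuously, in total variation, on $x$ and on $\sigma$ in the weak topology. An atom at zero represents a random constant, that is,
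$$P_{x,\sigma+a\delta_0}=E\,P_{x+B_a,\sigma}.\tag{9}$$

Put
$$u_N(x,\sigma)=P_{x,\sigma}(f_n=0\text{ for all }n\ge N).$$
This is a decreasing limit of continuous functions, so it is upper semicontinuous. It vanishes whenever $\sigma\in\mathcal S$ and $(x,\sigma(\mathbb T))\in A_1$. The next lemma says that the spectrum can be chosen so that visits of the Brownian graph to $A_1$ force the test to answer 1.

LEMMA 8. *Let $\sigma_0\in\mathcal S$ have mass $v_0<v$, and let $F\subset A_1\cap(\mathbb R^d\times(v_0,v))$ be compact. For every $N$ and $\eta>0$ there is a $\sigma\in\mathcal S$ of mass $v$, with $\sigma\ge\sigma_0$, such that*
$$u_N(x,\sigma)<1-h_F(x,v)+\eta v\qquad\text{for all }x\in\mathbb R^d .$$

PROOF. Write $u=u_N$ and $g=1-h_F$, where a visit to $F$ at time zero counts as meeting $F$. Since $F$ is compact, $g$ is lower semicontinuous, and $g(x,s)\to1$ as $|x|\to\infty$. Call a measure $\sigma\in\mathcal S^+$ of mass $s\in[v_0,v]$ *good* if
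$$u(x,\sigma)<g(x,s)+\eta s\qquad\text{for all }x.$$
The measure $\sigma_0$ is good, because $g(\cdot,v_0)=1$.

For a given mass $s$, the inequality is automatic outside a compact set of $x$. By semicontinuity, goodness is therefore a weakly open condition among measures of mass $s$. Replacing $\delta_0$ by the uniform distribution on a short arc centered at 0, we conclude:

**(∗)** If $\sigma\in\mathcal S$ and $\sigma+a\delta_0$ is good, then some good measure in $\mathcal S$ dominates $\sigma$ and has mass $\sigma(\mathbb T)+a$.

We add mass greedily. Given a good $\sigma_i\in\mathcal S$ of mass $v_i$, let $\bar v_i$ be the supremum of the masses of the good measures in $\mathcal S$ which dominate $\sigma_i$. Choose such a measure $\sigma_{i+1}$ with mass $v_{i+1}\ge\bar v_i-2^{-i}$. The $\sigma_i$ increase to some $\sigma_\infty\in\mathcal S$ of mass $v_\infty\le v$, and $\bar v_i\to v_\infty$.

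Let $F_\infty=\{x:(x,v_\infty)\in F\}$. If it is empty, distances to it are infinite. The function $u(\cdot,\sigma_\infty)$ vanishes on this compact set. So there is a $\beta>0$ such that, with $\|\cdot\|$ denoting the total variation norm,
$$u(x,\sigma)<\eta v_0\qquad\text{if }\operatorname{dist}(x,F_\infty)\le2\beta,\ \ \sigma\in\mathcal S^+,\ \ \|\sigma-\sigma_\infty\|\le\beta .\tag{10}$$
Choose $0<\tau\le\beta/3$ so small that the following hold:

- every $(y,s)\in F$ with $|s-v_\infty|\le\tau$ satisfies $\operatorname{dist}(y,F_\infty)\le\beta$;
- $P(\max_{s\le a}|B_s|\ge\beta)\le\eta a$ for $0\le a\le2\tau$.

Put $v^*=\min(v,v_\infty+\tau)$. Take any $i$ with $v_\infty-v_i\le\tau$, and let $a=v^*-v_i$ and $\sigma^*=\sigma_i+a\delta_0$. We claim that $\sigma^*$ is good.

Since $\|\sigma^*-\sigma_\infty\|\le3\tau\le\beta$, inequality (10) deals with all $x$ within distance $2\beta$ of $F_\infty$. For any other $x$, the path from $(x,v^*)$ can meet $F$ by time $a$ only if $\max_{s\le a}|B_s|\ge\beta$. Using (9), the goodness of $\sigma_i$ and the Markov property, we get
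$$u(x,\sigma^*)=Eu(x+B_a,\sigma_i)<Eg(x+B_a,v_i)+\eta v_i\le g(x,v^*)+\eta a+\eta v_i .$$
The right side equals $g(x,v^*)+\eta v^*$, which proves the claim.

By (∗), for all large $i$ some good measure in $\mathcal S$ of mass $v^*$ dominates $\sigma_i$. Thus $v^*\le\bar v_i$, and letting $i\to\infty$ gives $v^*\le v_\infty$. By the definition of $v^*$, this forces $v^*=v$. Any of these good measures has the required properties. □

We now finish the proof of Theorem 1. Suppose that $A_1$ is not thin at $(m,v)\in A_0$. The set $\mathcal S_v$ of measures in $\mathcal S$ of mass $v$ is complete in total variation. Its subsets
$$O_N=\{\sigma\in\mathcal S_v:\ u_N(m,\sigma)<\tfrac12\}$$
are open.

They are also dense. Given $\sigma\in\mathcal S_v$ and $0<a<v$, use (T) to choose a compact $F\subset A_1$, with levels in $(v-a,v)$, such that $h_F(m,v)>\frac34$. Lemma 8, with $\sigma_0=(1-a/v)\sigma$ and $\eta=1/(4v)$, gives a member of $O_N$ within distance $2a$ of $\sigma$.

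By Baire's theorem, some $\sigma$ belongs to every $O_N$. Then $P_{m,\sigma}\in H(A_0)$, but
$$P_{m,\sigma}(f_n\to0)=\lim_Nu_N(m,\sigma)\le\tfrac12,$$
a contradiction. □

PROOF OF THEOREM 2. A Borel set $M$ has density zero at $m$ iff $P(m+B_s\in M)\to0$ as $s\downarrow0$. We use this form of the condition.

*Necessity.* Let $(f_n)$ be consistent in probability. Separation by $F_\sigma$-sets follows as above, using independent $N(m,I)$ observations. Suppose that $m\in M_0$ and that, for some $\alpha>0$, we have $P(m+B_a\in M_1)>\alpha$ for arbitrarily small $a$. The sets
$$O_N'=\{\sigma\in\mathcal S_1:\ P_{m,\sigma}(f_n=1)>\alpha\text{ for some }n\ge N\}$$
are open in $\mathcal S_1$. Given $\sigma\in\mathcal S_1$ and such an $a<1$, identity (9) and Fatou's lemma give
$$\liminf_nP_{m,(1-a)\sigma+a\delta_0}(f_n=1)\ge P(m+B_a\in M_1)>\alpha .$$
Fix a large $n\ge N$ and spread the atom over a short symmetric arc. This gives a member of $O_N'$ within distance $2a$ of $\sigma$. So each $O_N'$ is dense, and any $\sigma\in\bigcap_NO_N'$ contradicts consistency. The same argument applies with $M_0$ and $M_1$ interchanged.

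*Sufficiency.* By Lemma 3(ii), there is a list of closed sets in $\mathbb R^d$, each labeled 0 or 1, with two properties. A set labeled $i$ is disjoint from $M_{1-i}$. Each $m\in M_i$ belongs to a set labeled $i$ whose complement has density zero at $m$.

Let $\ell=\lfloor\log_2n\rfloor$. Accept $K$ at time $n\geq4$ if $\operatorname{dist}(\hat m_j,K)\le\ell^{-1/4}$ for at least half of the scales $j\le\ell$. Let $f_n$ be the label of the first accepted set, or 0 if there is none.

Suppose $m\in M_i$. By (2), each set labeled $1-i$ is a.s. accepted only finitely often. Let $K\ni m$ be a set labeled $i$ whose complement has density zero at $m$. Then $P(m+Z^*(I_j)\in K)\to1$. Lemma 5, with a constraint at just one scale, gives
$$P\big(\operatorname{dist}(m+Z(I_j),K)>1/j\big)\to0 .$$
So the expected number of $j\le\ell$ with $\operatorname{dist}(m+Z(I_j),K)>\frac12\ell^{-1/4}$ is $o(\ell)$. By Lemma 6, the expected number with $|\hat m_j-m-Z(I_j)|>\frac12\ell^{-1/4}$ is $O(\ell^{1/2})$. Hence $K$ is accepted with probability tending to 1. Only finitely many sets precede it, so $f_n\to i$ in probability. □

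## 6. Extensions

Theorem 1 has a version for countably many hypotheses, parallel to [6, Corollary 2]. Here $f_n$ takes values in the index set and must a.s. be correct from some time on.

PROPOSITION 9. *Let $A_1,A_2,\dots$ be Borel subsets of $\Theta$. The families $H(A_i)$ are discernible iff the $A_i$ lie in pairwise disjoint finely open $F_\sigma$-sets.*

PROOF. Given such sets $U_i\supset A_i$, write each as a countable union of compact sets, and apply Lemma 3(i) with $A=\Theta\setminus U_i$. The test in the proof of Theorem 1 then works with countably many labels.

Conversely, discernibility and Theorem 1 give, for each $i$, disjoint finely open $F_\sigma$-sets $U_i\supset A_i$ and $U_i'\supset\bigcup_{k\ne i}A_k$. The sets $U_i\cap\bigcap_{k<i}U_k'$ are as required. □

For the mean alone, the mechanism behind the test can be stated as a limit theorem. Let $K\subset\mathbb R^d$ be a closed set containing $m$ whose complement is classically thin at $m$. Lemmas 5 and 6 show that, for every noise of kind (L) or (G),
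$$\sum_j\operatorname{dist}(\hat m_j,K)^2<\infty\qquad\text{a.s.},$$
however slowly $\hat m_j$ converges. For a closed set not containing $m$, the series diverges.

The moment assumption in (L) cannot be reduced to finite variance in Theorem 1. Take $d=1$, $A_0=\{(0,1)\}$ and $A_1=\{(0,1-1/k):k\ge2\}$, which satisfy (b). Apply the construction in the proof of [6, Theorem 1(ii)] to the law of $X_1^2$. It shows that these hypotheses are not discernible even among symmetric i.i.d. sequences with finite variance.

QUESTION. What is the criterion for hypotheses which also involve finitely many autocovariances at nonzero lags? For $d=1$, the frequencies $0$ and $\pi$ then affect the parameter differently, so the two Brownian motions merged in $Z(E_j)$ would have to be kept apart.
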